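\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{tikz}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\mstart}{\mathrm{start}}
\newcommand{\mstep}{\mathrm{step}}
\newcommand{\mstop}{\mathrm{stop}}

\title{Deciding counterfactual equivalence for POMDPs,\\ and how many agents it takes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
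Two Partially Observable Markov Decision Processes (POMDPs) are counterfactually equivalent if no number of agents, sharing the environment's randomness, can tell them apart in any number of turns.
This paper proves that counterfactual equivalence is decidable, and is PSPACE-complete, whereas ordinary equivalence takes polynomial time.
For POMDPs with $k$ states and fixed sets of actions and observations, the number of turns and the number of agents needed to expose a difference are both $(\Theta(k/\log k))^k$ in the worst case.
The lower bounds hold with two actions and two observations, for POMDPs that look identical to a single agent.
The paper also shows that equivalent POMDPs allow the same `pure' learning processes exactly when they are counterfactually equivalent, and that it is undecidable whether a given learning process is pure at every horizon.
\end{abstract}

\section{Introduction}

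Two models of an environment can agree about the result of every policy, and still disagree about what would have happened had the agent acted otherwise.
The disagreement matters when a model is used to replay an episode with different actions \citep{buesing,oberst}, or to judge whether an agent is discovering its goals or influencing them \citep{pitfalls}.

\citet{armstrong} made this precise for POMDPs.
He called two of them counterfactually equivalent if they cannot be distinguished by any collection of agents for whom the environment's random choices come out the same way.
He then showed that, for a fixed number of turns, each POMDP has a deterministic counterpart in this sense, and that all these counterparts allow the same `pure' learning.

That leaves the question of how to tell whether two POMDPs are counterfactually equivalent.
For one agent the answer is classical: POMDPs with $k$ states that differ at all do so within $2k$ turns, and this can be checked in polynomial time \citep{schutz,paz,tzeng92}.
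A product construction handles any fixed number of agents.
But counterfactual equivalence bounds neither the turns nor the agents, and the deterministic counterparts grow with the number of turns, so neither approach gives an algorithm.

This paper settles the question.
Counterfactual equivalence is PSPACE-complete.
A difference, if there is one, can be found by $(Ck/\log k)^k$ agents in $(Ck/\log k)^k$ turns, and both bounds are optimal up to the constant $C$.
The bound on agents is perhaps the surprising one.
Agents can occupy at most $k$ states at a time, and for random maps on $k$ visible states the motion of $k$ points determines everything (see \citealp{dacosta}, for the hierarchy below $k$).
With hidden states, even exponentially many agents are too few.

Earlier work on the complexity of counterfactuals has considered the satisfiability of formulas \citep{dorfler} and inference in a given finite causal network \citep{han}.
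\citet{murjani} decide single-agent equivalence, under a fixed policy, for models whose state is a function of the history.
We know of no earlier decision procedure for counterfactual equivalence, and of no earlier bound on the turns or agents it requires.

Several tools are borrowed.
The upper bounds use the chain of subspaces of \citet{schutz}, and shorten it by symmetry, as \citet{bkm} do for register automata.
The lower bounds use the secret sharing scheme of \citet{benaloh}, to obtain a conditional disclosure of secrets in the spirit of \citet{gertner}.

\section{Setup and notation}

An \emph{environment} is a POMDP without rewards, $\mu=(\St,\Ac,\Ob,T,O,T_0)$.
It has
\begin{itemize}
\item finite sets $\St$, $\Ac$ and $\Ob$ of states, actions and observations,
\item transition probabilities $T(s'\mid s,a)$ and observation probabilities $O(o\mid s)$,
\item an initial distribution $T_0$ on $\St$.
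\end{itemize}
When an environment is the input to an algorithm, these are explicit tables of rational numbers.
A history of length $t$ is a sequence $h=o_0a_1o_1\ldots a_to_t$, and a policy $\pi$ assigns a distribution over actions to each history.
Two environments are \emph{similar} if they share $\Ac$ and $\Ob$; we only ever compare similar environments.

Following \citet{armstrong}, an \emph{environment policy} $\pi_\mu$ settles all the environment's random choices in advance.
It consists of the mutually independent \emph{draws}
\[
\hT_0\sim T_0,\qquad \hO(s,t)\sim O(\cdot\mid s),\qquad \hT(s,a,t+1)\sim T(\cdot\mid s,a),
\]
for $s\in\St$, $a\in\Ac$ and $t\geq0$.
Every agent starts in $\hT_0$.
Any agent in state $s$ at time $t$ observes $\hO(s,t)$, and moves to $\hT(s,a,t+1)$ if it takes action $a$.

A \emph{tree} is a map $x:\Ac^*\to\Ob$.
Write $\varepsilon$ for the empty word, $x_w$ for the subtree $v\mapsto x(wv)$, and $x^m$ for the restriction of $x$ to words of length at most $m$.
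The environment policy attaches a tree $X(s,t)$ to each state and time:
\begin{equation}\label{eq:tree}
X(s,t)(\varepsilon)=\hO(s,t),\qquad X(s,t)_a=X\big(\hT(s,a,t+1),\,t+1\big).
\end{equation}
The \emph{response tree} of $\mu$ is $X=X(\hT_0,0)$.
It lists what would be observed after each sequence of actions, like the response functions of \citet{balke}.

\section{Equivalence and the number of agents}

We will count agents and turns separately.

\begin{definition}[Equivalence for $n$ agents and $m$ turns]
The environments $\mu$ and $\mu'$ are \emph{$(n,m)$-equivalent} if, for all policies $\pi_1,\ldots,\pi_n$ and all histories $h_1,\ldots,h_n$ of length at most $m$,
\begin{equation}\label{eq:equiv}
\E\prod_{i=1}^n\mu(h_i\mid\pi_\mu,\pi_i)=\E\prod_{i=1}^n\mu'(h_i\mid\pi_{\mu'},\pi_i).
\end{equation}
They are \emph{$m$-equivalent} if this holds for $n=1$, and \emph{$m$-counterfactually equivalent} if it holds for every $n$.
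The prefix $m$ is dropped when the property holds for every $m$.
\end{definition}

All these notions can be read off the response tree.

\begin{proposition}\label{prop:tree}
Two environments are $(n,m)$-equivalent if and only if, for any $n$ action words of length at most $m$, the restriction of $X$ to the prefixes of those words has the same law in both.
In particular, they are $m$-counterfactually equivalent if and only if $X^m$ has the same law in both.
\end{proposition}
\begin{proof}
Say that $x$ \emph{agrees} with $h=o_0a_1\ldots a_to_t$ if $x(a_1\ldots a_j)=o_j$ for $0\leq j\leq t$.
Then $\mu(h\mid\pi_\mu,\pi)$ is the indicator that $X$ agrees with $h$, multiplied by the probabilities that $\pi$ gives to the actions of $h$.
That multiplier does not depend on the environment, and is $1$ for a suitable $\pi$.
So \eqref{eq:equiv} says exactly that $X$ is equally likely, in the two environments, to agree with all of $h_1,\ldots,h_n$.
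\end{proof}

Fix $\Ac$ and $\Ob$, and consider pairs of environments with at most $k$ states each.
Let $H(k)$ be the least $m$ for which $m$-counterfactual equivalence implies counterfactual equivalence.
Let $N(k)$ be the least $n$ for which $(n,m)$-equivalence for all $m$ implies counterfactual equivalence.
At this point, either might be infinite.

\section{Examples}\label{sec:examples}

Two small constructions show why many agents can be needed.

First, let $b$ be a bit.
Take a corridor of $n$ rooms, along which action $0$ moves the agent.
Room $t$ holds a hidden bit $y_t$, its \emph{share}.
Action $1$ reveals the share, and removes the agent from the corridor for good.
The first $n-1$ shares are fair coins, and the last makes the sum of all $n$ equal to $b$ modulo $2$.
This takes $O(n)$ states, since only the current share and the running sum need be stored.
Any $n-1$ agents see independent fair bits, whatever $b$ is, while $n$ agents can recover $b$.

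Second, take two states $s^0$ and $s^1$ of some environment, and a bit $y$, and add the states of Figure~\ref{fig:compare}.
Below $(\nu,y)$, the response tree shows the tree of $s^0$, the tree of $s^1$, and the tree of $s^y$, all at the same time $t$.
If $X(s^0,t)\neq X(s^1,t)$, these three determine $y$.
If $X(s^0,t)=X(s^1,t)$, they carry no information about $y$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[thick,st/.style={draw,rounded corners,fill=blue!15,minimum height=7mm,minimum width=10mm,font=\small}]
\node[st] (a) at (0,0) {$(\nu,y)$};
\node[st] (b) at (2.8,0.8) {$(\nu,\mathrm{ref})$};
\node[st] (c) at (2.8,-0.8) {$(\nu,y)'$};
\node[st] (d) at (5.6,1.4) {$s^0$};
\node[st] (e) at (5.6,0.3) {$s^1$};
\node[st] (f) at (5.6,-0.8) {$s^y$};
\path[->,every node/.style={font=\small}]
(a) edge node[above] {$0$} (b) edge node[below] {$1$} (c)
(b) edge node[above] {$0$} (d) edge node[below] {$1$} (e)
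(c) edge node[below] {$0,1$} (f);
\end{tikzpicture}
\caption{A comparison. Arrows are labelled by actions, and the three added states all give observation $0$.}
\label{fig:compare}
\end{figure}

The lower bounds combine the two.
The corridor will have random, unbounded length, and each share will be guarded by comparisons.
The shares will all be visible only when the environment's random draws happen to spell out a correct computation.

\section{Deciding counterfactual equivalence}

Here is the main theorem.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Counterfactual equivalence is PSPACE-complete under logarithmic-space reductions.
It remains hard when $|\Ac|=|\Ob|=2$, the two environments are equivalent and differ only in $T_0$, and the laws of their response trees are promised to be either equal or mutually singular.
\item[(b)] Fix $\Ac$ and $\Ob$, each with at least two elements. There are constants $c,C>0$ such that, for all large $k$,
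\[
\Big(\frac{ck}{\log k}\Big)^k\;\leq\;H(k),\,N(k)\;\leq\;\Big(\frac{Ck}{\log k}\Big)^k .
\]
\end{enumerate}
\end{theorem}

The promise in (a) means that it is hard even to tell total variation distance $0$ from distance $1$.
Ordinary equivalence is in NC \citep{tzeng96,kiefer}, and hence in polylogarithmic space.
By the space hierarchy theorem, counterfactual equivalence is therefore strictly harder, with no complexity assumptions.

Section~\ref{sec:upper} proves the upper bounds.
Sections~\ref{sec:hide} and~\ref{sec:checkers} prove the lower bounds.

\subsection{Finitely many turns and agents are enough}\label{sec:upper}

Let $\mu$ and $\mu'$ have state sets $\St$ and $\St'$ of size at most $k$, where $k\geq2$.
The idea is to read the response tree backwards in time.
By \eqref{eq:tree}, it has at most $k$ different subtrees at each depth, so $k+1$ labels are enough to recognise it.

Let $\Lambda=\{0,\ldots,k\}$.
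A \emph{rule} is a map $g:\Ob\times\Lambda^{\Ac}\to\Lambda$.
It is \emph{simple} if each non-zero label has at most one preimage.
A \emph{reader} of height $0$ is a constant map from trees to $\Lambda$.
If $R$ is a reader of height $j$ and $g$ is a rule, then
\[
(gR)(x)=g\big(x(\varepsilon),(R(x_a))_{a\in\Ac}\big)
\]
is a reader of height $j+1$.
A reader of height at most $m+1$ depends only on $x^m$.

\begin{lemma}\label{lem:reader}
Let $x$ be a value of $X^m$ with positive probability in $\mu$ or in $\mu'$.
There is a reader $R$ of height $m+1$, built from the constant $1$ by simple rules, such that $R(z)=1$ exactly when $z^m=x$.
\end{lemma}
\begin{proof}
For each $t\leq m$, number the distinct subtrees of $x$ at depth $t$, starting from $1$.
There are at most $k$ of them.
Give the empty subtrees at depth $m+1$ the number $1$.
A subtree at depth $t$ is determined by its root observation and the numbers of its children.
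Let $g_t$ send these data to the subtree's number, and send everything else to $0$.
By downward induction on $t$, the reader $g_tg_{t+1}\cdots g_m1$ takes the value $i\geq1$ on $z$ exactly when $z^{m-t}$ is subtree number $i$ at depth $t$.
Take $t=0$.
\end{proof}

A reader $R$ gives a random labelling $\ell^R_t\in\Lambda^{\St}$ of the states, $\ell^R_t(s)=R(X(s,t))$, whose law does not depend on $t$.
Put its laws in $\mu$ and in $\mu'$ together as one vector
\[
v_R\in V=\mathbb{C}^{\Lambda^{\St}}\oplus\mathbb{C}^{\Lambda^{\St'}} .
\]
By \eqref{eq:tree},
\begin{equation}\label{eq:label}
\ell^{gR}_t(s)=g\Big(\hO(s,t),\big(\ell^R_{t+1}(\hT(s,a,t+1))\big)_{a\in\Ac}\Big).
\end{equation}
The draws shown here are independent of $\ell^R_{t+1}$.
Hence $v_{gR}=M_gv_R$, for a real block-diagonal matrix $M_g$ that does not depend on $R$.
The initial state is independent of $\ell_0^R$, so
\[
\Pr\nolimits_\mu[R(X)=1]-\Pr\nolimits_{\mu'}[R(X)=1]=\Delta v_R ,
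\]
where the row vector $\Delta$ has entries $T_0(\ell^{-1}(1))$ on the first summand and $-T_0'(\ell^{-1}(1))$ on the second.
All numbers of agents are now handled by one finite linear system.

Let $B_j$ be the number of partitions of a set of size $j$, and define
\[
m_k=\Big\lfloor2\sqrt{2^kB_{2k}}\Big\rfloor,\qquad
n_k=\Big\lceil\log_2(2k)+(m_k+1)\,k\,\big(\log_2|\Ob|+|\Ac|\log_2k\big)\Big\rceil .
\]

\begin{proposition}\label{prop:upper}
If $\mu$ and $\mu'$ are $(n_k,m_k)$-equivalent, they are counterfactually equivalent.
\end{proposition}
\begin{proof}
We first show that they are $m$-counterfactually equivalent for $m=m_k$.
Suppose not, and let $Z\neq\emptyset$ be the set of values of $X^m$ whose probabilities differ.
Counting the possible draws gives
\[
|Z|\leq2k\big(|\Ob|^kk^{k|\Ac|}\big)^{m+1}\leq2^{n_k}.
\]
Now use a standard halving argument.
While more than one member of $Z$ remains, choose a word on which the remaining members are not all equal, and keep those taking the rarest value that occurs there.
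After at most $n_k$ choices, exactly one member remains.
The event that $X$ takes the chosen values on the chosen words therefore has different probabilities in $\mu$ and $\mu'$.
This contradicts Proposition~\ref{prop:tree}.

Next, let $V_j$ be the span of the $v_R$ for readers of height at most $j$.
We have just shown that $\Delta$ vanishes on $V_{m_k+1}$.
Since $V_{j+1}=V_0+\sum_gM_gV_j$, the chain $0\neq V_0\subseteq V_1\subseteq\cdots$ is constant as soon as two consecutive terms are equal.

The symmetric group on $\Lambda$ acts on $V$ by permuting labels.
A reader followed by a permutation is a reader of the same height, so each $V_j$ is a subrepresentation.
The number of strict inclusions in the chain is thus less than the number of irreducible summands of $V$, counted with multiplicity.

Let $e_1,e_2,\ldots$ be the multiplicities of the irreducible representations in $\mathbb{C}^{\Lambda^{\St}}$.
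As for any permutation representation, $\sum_ie_i^2$ is the number of orbits on $\Lambda^{\St}\times\Lambda^{\St}$.
An orbit is determined by which of the $2|\St|$ labels coincide, so $\sum_ie_i^2\leq B_{2k}$.
The irreducible representations are indexed by the partitions of the integer $k+1$, of which there are at most $2^k$.
By Cauchy--Schwarz, $\sum_ie_i\leq\sqrt{2^kB_{2k}}$.
The same holds for $\St'$, so $V$ has at most $m_k$ irreducible summands.

It follows that every $v_R$ lies in $V_{m_k}$, and so $\Delta v_R=0$ for every reader.
By Lemma~\ref{lem:reader}, $X^m$ has the same law in both environments for every $m$.
\end{proof}

Putting $z=\ln j$ in $\sum_iB_iz^i/i!=\exp(e^z-1)$ gives $B_j\leq(ej/\ln j)^j$ for $j\geq2$.
Hence $m_k\leq2\,(8k/\ln(2k))^k$, which proves the upper bounds of Theorem~\ref{thm:main}(b).

This proof only needs the families $(\hO(\cdot,t),\hT(\cdot,\cdot,t+1))$ to be independent and identically distributed over $t$, and independent of $\hT_0$.
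The same bounds therefore hold when the noise within a turn is shared between states and actions in any way, as in the Gumbel-max models of \citet{oberst}.

\begin{proposition}\label{prop:pspace}
Counterfactual equivalence is in PSPACE. So is $m$-counterfactual equivalence, with $m$ given in binary.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:upper}, the first problem is the case $m=2^{3k^2}\geq m_k$ of the second.
Let $v_1$ be the vector of the constant reader $1$.
By Lemma~\ref{lem:reader}, the environments are $m$-counterfactually equivalent exactly when
\begin{equation}\label{eq:squares}
\sum_{g_0,\ldots,g_m\text{ simple}}\big(\Delta M_{g_0}\cdots M_{g_m}v_1\big)^2
=(\Delta\otimes\Delta)\Big(\sum_{g\text{ simple}}M_g\otimes M_g\Big)^{m+1}(v_1\otimes v_1)
\end{equation}
is zero.

A simple rule is described by at most $k$ elements of $\Ob\times\Lambda^{\Ac}$ and their labels, which takes polynomially many bits.
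Given $\ell^R_{t+1}=\ell$, the arguments of $g$ in \eqref{eq:label} are independent for different $s$.
The argument for $s$ equals $(o,(\lambda_a)_a)$ with probability $O(o\mid s)\prod_aT(\ell^{-1}(\lambda_a)\mid s,a)$.
So any entry of $M_g$ can be computed in polynomial time.
If $K$ is a common denominator of the input, then $K\Delta$ and $K^{k(1+|\Ac|)}M_g$ have integer entries.

After this scaling, the right side of \eqref{eq:squares} is a product of exponentially many integer matrices of exponential size, and each entry of each factor is computable in polynomial space.
Iterated integer matrix products are computable in $\mathrm{NC}^2$ \citep{cook}, and so in space $O(\log^2 I)$ on inputs of length $I$ \citep{borodin}.
Run that algorithm, recomputing each input bit when it is needed.
Since $\log I$ is polynomial, so is the space used.
\end{proof}

\subsection{Hiding a bit behind a computation}\label{sec:hide}

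We first need a format for computations.

\begin{definition}[Checker]
A \emph{checker} consists of a finite alphabet $\Sigma$, an integer $p\geq1$, and three formulas $\varphi_\mstart$, $\varphi_\mstep$ and $\varphi_\mstop$.
Each formula is a conjunction of clauses, and each clause is a disjunction of one to four literals.
A literal is an auxiliary Boolean variable $u$, its negation $\neg u$, or a \emph{tape literal} $\langle j,c\rangle$ with $j\geq0$ and $c\in\Sigma$.

At position $t$ of a word $\sigma_0\ldots\sigma_e$ over $\Sigma$, the literal $\langle j,c\rangle$ is false if $t+j\leq e$ and $\sigma_{t+j}=c$, and is true otherwise.
A formula \emph{holds at $t$} if some assignment of the auxiliary variables, which may depend on $t$, satisfies it.
The word is \emph{accepted} if $e\geq p$ and
\[
\varphi_\mstart\text{ holds for }0\leq t<p,\qquad
\varphi_\mstep\text{ holds for }p\leq t<e,\qquad
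\varphi_\mstop\text{ holds at }e.
\]
The \emph{reach} $r$ is the largest offset $j$ in a tape literal.
The \emph{weight} $W$ is $p+|\Sigma|$ plus the total number of clauses.
\end{definition}

So $\langle j,c\rangle$ says that the symbol $j$ places ahead is not $c$, and it is automatically true past the end of the word.

\begin{proposition}\label{prop:hide}
Take a checker of reach $r$ and weight $W$.
Let $L$ be the length of its shortest accepted word, with $L=\infty$ if there is none.
There are environments $\mu^0$ and $\mu^1$, with $\Ac=\Ob=\{0,1\}$ and $r+O(W)$ states, differing only in $T_0$, such that:
\begin{enumerate}
\item[(i)] they are $(n,m)$-equivalent whenever $\min(n,m)<L$;
\item[(ii)] if $L<\infty$, the laws of their response trees are mutually singular.
\end{enumerate}
They can be constructed in logarithmic space, when $p$ and the offsets are written in unary.
\end{proposition}

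The coefficient of $r$ is $1$, and this is what will make the lower bounds sharp.

\begin{proof}
There are three kinds of state.
Public states generate a random tape, guard states test it, and corridor states hold shares of the bit $b$ that distinguishes $\mu^b$.

\medskip\noindent\emph{Public states.}
These are listed below, with $u$ ranging over the auxiliary variables and $c$ over $\Sigma$.
From each of them, action $1$ leads to $\bot$.
\begin{center}
\begin{tabular}{lll}
\toprule
state & observation & result of action $0$\\
\midrule
$\bot$ & $0$ & $\bot$\\
$\top$ & $1$ & $\bot$\\
$u$ & a fair bit & $\bot$\\
$c$ & a fair bit & $c$\\
$c^+$ & $1$ & $c$\\
$d_0$ & $0$ & a uniformly random $c\in\Sigma$\\
$d_j$, for $1\leq j\leq r$ & $0$ & $d_{j-1}$\\
\bottomrule
\end{tabular}
\end{center}
Call the draws at these states the \emph{public draws}.

\medskip\noindent\emph{Guard states.}
A \emph{comparison} is a pair of public states.
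Turn each of the three formulas into a \emph{guard}, by replacing
\[
u\ \text{ with }\ (u,\bot),\qquad\neg u\ \text{ with }\ (u,\top),\qquad\langle j,c\rangle\ \text{ with }\ (d_j,c),
\]
and adding the comparison $(c,c^+)$ as a further clause for every $c\in\Sigma$.
By repeating comparisons and clauses, write the three guards as complete binary trees of AND and OR nodes, all of one depth $D$, with $2^D=O(W)$ comparisons at their leaves.

Each node $\nu$ of each guard gets a bounded number of states of its own, all with observation $0$.
To \emph{send} a bit $y$ to $\nu$ is to make the following transition.
\begin{itemize}
\item If $\nu$ is an OR node, move to the state $(\nu,y,y)$.
\item If $\nu$ is an AND node, move to the state $(\nu,\beta,\beta\oplus y)$, where $\beta$ is a fair bit.
\item If $\nu$ is a leaf with comparison $(s^0,s^1)$, move to the state $(\nu,y)$, which continues as in Figure~\ref{fig:compare}.
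\end{itemize}
In a state $(\nu,y_0,y_1)$, action $a$ sends $y_a$ to child $a$ of $\nu$.

\medskip\noindent\emph{Corridor states.}
These have the form $(b,i,y,z)$, where $b,y,z$ are bits and $i\in\{0,\ldots,p-1,\mstep,\mstop\}$ is the \emph{mode}.
The observation is $1$ in mode $\mstop$, and $0$ otherwise.
Action $1$ sends the share $y$ to the root of the guard for the mode; modes $0,\ldots,p-1$ all use the guard of $\varphi_\mstart$.

Action $0$ stays in the corridor and preserves $b$.
A mode $i<p-1$ becomes $i+1$.
The modes $p-1$ and $\mstep$ become $\mstep$ or $\mstop$ with equal probability.
The mode $\mstop$ becomes $0$.
Let $z^-$ be $b$ if the new mode is $0$, and the old value of $z$ otherwise.
The new share $y$ is $z^-$ if the new mode is $\mstop$, and a fair bit otherwise.
The new $z$ is $z^-\oplus y$.

The environment $\mu^b$ starts in $(b,0,y,b\oplus y)$, with $y$ a fair bit.
This completes the construction.
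It has $r+O(W)$ states, and its tables can be written out using a bounded number of counters, hence in logarithmic space.

Along the words $0^t$, the modes divide time into \emph{blocks}, each running from mode $0$ to the next mode $\mstop$.
The block lengths are independent and identically distributed, and take every finite value greater than $p$ with positive probability.
Write $y_t$ for the share at time $t$.
Given the modes, the shares of different blocks are independent, and those of one block are uniform subject to having sum $b$ modulo $2$.

\medskip\noindent\emph{What the guards test.}
An agent that takes action $1$ in the corridor at time $t$ reaches a public state at time $t+\tau$, where $\tau=D+3$.
Call the comparison $(s^0,s^1)$ \emph{true at $t$} if $X(s^0,t+\tau)\neq X(s^1,t+\tau)$.
This gives every node of every guard a truth value at $t$, which depends only on the public draws.
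Put
\[
u(t)=\hO(u,t+\tau),\qquad\eta_c(t)=\hO(c,t+\tau),\qquad\xi(t)=\hT(d_0,0,t+\tau+1).
\]
The tree of a public state is determined by the observations it gives under repeated action $0$.
So $(u,\bot)$ is true at $t$ exactly when $u(t)=1$, $(u,\top)$ exactly when $u(t)=0$, and $(c,c^+)$ exactly when $\eta_c(t)=0$.
From time $t+\tau$, the states $c$ and $d_j$ give the respective sequences
\[
\eta_c(t),\eta_c(t+1),\ldots\qquad\text{and}\qquad
\underbrace{0,\ldots,0}_{j+1},\ \eta_{\xi(t+j)}(t+j+1),\ \eta_{\xi(t+j)}(t+j+2),\ldots
\]
Almost surely, any two of the sequences $\eta_c$ differ infinitely often.
On that event,
\begin{equation}\label{eq:tape}
(d_j,c)\text{ is false at }t\quad\Longleftrightarrow\quad
\xi(t+j)=c\ \text{ and }\ \eta_c(t)=\cdots=\eta_c(t+j)=0 .
\end{equation}

Call a block $[t_0,t_0+e]$ \emph{open} if, at each of its times, the guard for the current mode is true.
In an open block, the added clauses force every $\eta_c$ to vanish throughout.
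By \eqref{eq:tape}, each true comparison $(d_j,c)$ then corresponds to a true tape literal for the word $\xi(t_0)\ldots\xi(t_0+e)$.
With the assignments $u(t)$, this shows that the word is accepted.
Therefore
\begin{equation}\label{eq:open}
\text{every open block has length at least }L.
\end{equation}

\medskip\noindent\emph{What the guards reveal.}
The only words leading to corridor states are the $0^t$.
A word leading to a guard state has the form $0^t1v$, where $v$ is determined by that state.
So two different words of the same length never lead to the same non-public state.
Consequently, as the response tree is generated depth by depth, each non-public transition uses a fresh draw, independent of the earlier ones and of all public draws.

Condition on the public draws.
Suppose that $y$ is sent to a node $\nu$, in the guard entered from the corridor at time $t$, and consider the subtree of $X$ this generates.
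We claim:
\begin{enumerate}
\item[(A)] a function of the subtree, depending only on $\nu$, returns $y$ if $\nu$ is true at $t$, and reports failure otherwise;
\item[(B)] if $\nu$ is false at $t$, the law of the subtree does not depend on $y$.
\end{enumerate}
For a leaf, both were seen in Section~\ref{sec:examples}.
For an internal node, use induction.
In (A), an OR node returns the bit of a child that succeeds, if there is one.
An AND node returns the sum of its children's bits, if both succeed.
For (B), note that the children's subtrees are independent given the bits sent to them.
A false OR node has two false children, so neither subtree's law depends on $y$.
A false AND node has a false child, whose subtree's law does not depend on its bit; and the bit sent to the other child is fair, whatever $y$ is.

\medskip\noindent\emph{Proof of (i).}
Let $U$ be the set of prefixes of $n$ words of length at most $m$, and let $J=\{t:0^t1\in U\}$.
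Then $|J|\leq\min(n,m)<L$.
Condition on the modes and the public draws, whose joint law does not depend on $b$.
The restriction of $X$ to $U$ is now determined by the subtrees $X_{0^t1}$ with $t\in J$, and these are independent given the shares.
Let $J'$ be the set of $t\in J$ at which the guard is true.
By (B), the conditional law of the subtrees depends on the shares only through $(y_t)_{t\in J'}$.

No block is contained in $J'$, since it would be open and shorter than $L$, contradicting \eqref{eq:open}.
So the $y_t$ with $t\in J'$ are independent fair bits, for either value of $b$.
Proposition~\ref{prop:tree} now gives (i).

\medskip\noindent\emph{Proof of (ii).}
Fix an accepted word of length $L$, together with auxiliary assignments that witness its acceptance.
For a block $[t_0,t_0+L-1]$, consider the event that
\begin{itemize}
\item on the block, $\xi$ spells out this word and the $u(t)$ equal these assignments;
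\item for every $c$, the sequence $\eta_c$ vanishes on the block and has $\eta_c(t_0+L)=1$.
\end{itemize}
By \eqref{eq:tape}, every comparison $(d_j,c)$ then has the same value as its tape literal; the condition $\eta_c(t_0+L)=1$ takes care of the literals that point past the end.
So the block is open.

Almost surely there are infinitely many blocks of length $L$.
Condition on the modes, and take every second such block.
The corresponding events involve disjoint sets of public draws, and have the same positive probability.
So almost surely some block is open.

Finally, the blocks and their modes can be read from the values $X(0^t)$.
By (A), one can then find the first open block from $X$, recover its shares, and add them up.
This measurable function of $X$ equals $b$ almost surely in $\mu^b$, which proves (ii).
\end{proof}

\subsection{Two checkers}\label{sec:checkers}

It remains to choose the computations.
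The first is the run of a Turing machine.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Membership is Proposition~\ref{prop:pspace}.
For hardness, fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space.
Given an input, write each configuration as a row of fixed polynomial length $\rho\geq2$.
A row begins with a separator, and the machine's state is attached to the scanned cell.
Concatenate the rows of the run, repeating the final one for ever, to get a sequence $\sigma_1\sigma_2\ldots$ over a fixed alphabet $\Sigma$.
As usual, there is a fixed function $F$ with
\[
\sigma_{t+\rho+1}=F(\sigma_t,\sigma_{t+1},\sigma_{t+2})\qquad(t\geq1).
\]

Define a checker with $p=1$.
The formula $\varphi_\mstart$ has the one-literal clauses $\langle j,c\rangle$ for $1\leq j\leq\rho+1$ and $c\neq\sigma_j$.
The formula $\varphi_\mstep$ has the clauses
\[
\langle0,c_0\rangle\vee\langle1,c_1\rangle\vee\langle2,c_2\rangle\vee\langle\rho+1,c\rangle\qquad\text{for }c\neq F(c_0,c_1,c_2).
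\]
The formula $\varphi_\mstop$ has the clauses $\langle0,c\rangle$ for the symbols $c$ that do not carry the accepting state.

By induction on position, the accepted words are exactly those made of one arbitrary symbol, followed by a prefix of $\sigma_1\sigma_2\ldots$ whose last symbol carries the accepting state.
So $L<\infty$ exactly when the machine accepts.

Apply Proposition~\ref{prop:hide}.
The two environments are always equivalent, since $L\geq2$.
If the machine rejects, they are counterfactually equivalent.
If it accepts, their response trees have mutually singular laws.
The reduction uses logarithmic space, and PSPACE is closed under complement.
\end{proof}

The second is a counter, with about $k$ digits in a base of about $k/\log k$.
To afford so large a base, we need to express equations with few clauses.

\begin{lemma}\label{lem:equation}
Let $F,G:\Sigma\to\{1,\ldots,q\}$ and $j\geq1$.
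There is a formula with $O(|\Sigma|+q)$ clauses that holds at position $t$ of $\sigma_0\ldots\sigma_e$ exactly when $t+j>e$ or $G(\sigma_{t+j})=F(\sigma_t)$.
\end{lemma}
\begin{proof}
Use new variables $u_1,\ldots,u_{q+1}$, with the clauses $u_i\vee\neg u_{i+1}$.
These say that the true variables form an initial segment.
For each $c\in\Sigma$, add
\[
\langle0,c\rangle\vee u_{F(c)},\qquad\langle0,c\rangle\vee\neg u_{F(c)+1},\qquad
\langle j,c\rangle\vee u_{G(c)},\qquad\langle j,c\rangle\vee\neg u_{G(c)+1}.
\]
The first two families say that the segment has length $F(\sigma_t)$.
The last two say that it has length $G(\sigma_{t+j})$ if $t+j\leq e$, and impose nothing otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Only the lower bounds remain.
We may take $\Ac=\Ob=\{0,1\}$, since further actions can lead to $\bot$ and further observations can go unused.

Let $p,Q\geq2$ and $\rho=p^2+1$.
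A symbol is a pair $\sigma_t=(\delta_t,\kappa_t)$.
Here $\delta_t$ is either a \emph{digit} in $\{0,\ldots,Q-1\}$ or one of three \emph{markers} $\#_0,\#_1,\#_2$, and $\kappa_t$ is a carry bit.
Adding $1$ to a digit is done modulo $Q$, and adding $1$ to $\#_i$ gives $\#_{\min(i+1,2)}$.
The formulas say the following at position $t$, in so far as the positions they mention lie within the word.
\begin{itemize}
\item $\varphi_\mstart$: none of $\delta_{t+p},\delta_{t+2p},\ldots,\delta_{t+p^2}$ is a marker, and $\delta_{t+p^2+p}\notin\{\#_1,\#_2\}$.
\item $\varphi_\mstep$: $\delta_{t+\rho}=\delta_t+\kappa_t$; and $\kappa_{t+1}=1$ exactly when $\delta_t$ is a marker or $\sigma_t=(Q-1,1)$.
\item $\varphi_\mstop$: $\delta_t=\#_2$.
\end{itemize}
The first takes $O(p)$ one-literal clauses, and the last takes $O(Q)$.
The second takes $O(Q)$ clauses, by two uses of Lemma~\ref{lem:equation}.
So the reach is $p^2+p$ and the weight is $O(p+Q)$.

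Take an accepted word, discard its first $p$ symbols, and cut the rest into rows of length $\rho$.
As $t$ runs from $0$ to $p-1$, the formula $\varphi_\mstart$ excludes markers from the first $p^2$ places of the first row, and excludes $\#_1$ and $\#_2$ from its last place.
By $\varphi_\mstep$, each column consists entirely of digits or entirely of markers.
The word ends in a marker, so the last column consists of markers, and it begins with $\#_0$.

Read the $p^2$ digits of each row as a number in base $Q$, least significant digit first.
From one row to the next, this number increases by the row's first carry bit, modulo $Q^{p^2}$.
The marker advances exactly when the addition overflows.
Every row after the first begins with carry $1$.
So the first row marked $\#_1$ holds the number $0$, and the first row marked $\#_2$ comes $Q^{p^2}$ rows later.
Hence $L\geq Q^{p^2}$.

Accepted words do exist.
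After $p$ arbitrary symbols, begin with a row of zeros, with first carry $1$ and marker $\#_0$.
Follow $\varphi_\mstep$, and end at the first $\#_2$.
This satisfies $\varphi_\mstart$, which beyond the first row inspects only $p-1$ digits of the second.

By Proposition~\ref{prop:hide}, there are two environments with at most $p^2+C_1(p+Q)$ states, for an absolute constant $C_1$, that are not counterfactually equivalent, but are $(n,m)$-equivalent whenever $\min(n,m)<Q^{p^2}$.
Choose
\[
Q=\lfloor k/\ln k\rfloor,\qquad p=\big\lfloor\sqrt{k-2C_1Q}\big\rfloor .
\]
For large $k$ we have $p\leq Q$, so there are at most $k$ states.
Also $p^2=k-O(k/\ln k)$, and therefore
\[
H(k),\,N(k)\ \geq\ Q^{p^2}\ \geq\ Q^k\,k^{-O(k/\ln k)}\ =\ \Big(\frac{k}{\ln k}\Big)^ke^{-O(k)}.\qedhere
\]
\end{proof}

\subsection{Consequences for `pure' learning}

\citet{armstrong} calls a function $P$, on histories of length at most $m$, a \emph{pure learning process} for $\mu$ if it is the posterior mean of a $[0,1]$-valued function of the initial state, in some environment that is $m$-counterfactually equivalent to $\mu$ and has deterministic transitions and observations.
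We consider $P$ only on the \emph{possible} histories, those with which $X$ agrees with positive probability.
Then $P$ is pure exactly when
\begin{equation}\label{eq:pure}
P(h)=\E\big[f(X^m)\bigm|X\text{ agrees with }h\big]
\end{equation}
for some $f$ with values in $[0,1]$.
Indeed, in a deterministic environment $X^m$ is a function of the initial state.
A function of the initial state yields $f$ by conditioning on $X^m$.
Conversely, $f$ yields a function of the initial state in the deterministic counterpart that Armstrong constructs.

His universality theorem says that counterfactually equivalent environments support the same pure learning.
Among equivalent environments, the converse is also true.

\begin{theorem}\label{thm:pure}
Two $m$-equivalent environments have the same pure learning processes on histories of length at most $m$ if and only if they are $m$-counterfactually equivalent.
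Hence it is PSPACE-complete to decide whether two equivalent environments have the same pure learning processes for every $m$.
\end{theorem}
\begin{proof}
One direction follows from \eqref{eq:pure} and Proposition~\ref{prop:tree}.
For the other, let $\omega(h)$ be the probability that $X$ agrees with $h$, which is the same in both environments.
Let $x$ range over the values of $X^m$ that have positive probability in either environment.
Let $\chi_x$ be the vector, indexed by possible histories, that indicates those with which $x$ agrees.
For any real vector $\theta$, optimising $f$ in \eqref{eq:pure} gives
\[
\max_{P\text{ pure}}\ \sum_h\theta_h\,\omega(h)P(h)=\sum_x\Pr[X^m=x]\,\max(0,\theta\cdot\chi_x).
\]
The $\chi_x$ are distinct non-zero vectors of zeros and ones, so the hyperplanes $\theta\cdot\chi_x=0$ are distinct.
At a point lying on the hyperplane of $x$ and on no other, the gradient of the right side jumps by $\Pr[X^m=x]\,\chi_x$.
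So the pure learning processes determine the law of $X^m$.
The last claim follows from Theorem~\ref{thm:main}(a).
\end{proof}

Thus one can decide whether two equivalent environments allow the same pure learning.
One cannot decide whether a particular process is among those allowed.
The proof uses a quantitative version of the two-parent example of \citet{pitfalls}.

\begin{theorem}
Given an environment and a rational function $\gamma:\St\to[0,1]$, let $P(h)$ be the expected value of $\gamma$ at the current state, given the history $h$.
It is undecidable whether $P$ is pure for every $m$.
This remains so when $\gamma(s)=\sum_{s'}T(s'\mid s,a)\gamma(s')$ for all $s$ and $a$, so that no policy can move $P$ in expectation.
\end{theorem}
\begin{proof}
Take a probabilistic finite automaton with rational probabilities, and let $\alpha(w)$ be the probability that it accepts the word $w$.
It is undecidable whether $\alpha(w)\leq1/2$ for all $w$ \citep{paz,blondel}.
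(Any other rational threshold can be moved to $1/2$, by giving some initial probability to an absorbing state.)

The environment has actions $0$ and $1$, and starts by holding the automaton's initial state, with a blank observation.
While the automaton is running, action $1$ leads to a blank absorbing state.
Action $0$ does one of two things, with equal probability.
Either it feeds the automaton a uniformly random letter, which is observed.
Or it stops, and moves to $\mathrm{acc}$ or $\mathrm{rej}$ according to whether the automaton's state is accepting.
These two states give the same special observation.
From $s\in\{\mathrm{acc},\mathrm{rej}\}$, each action leads to an absorbing state $(s,y)$, where $y$ is a fair bit and is observed.
Put $\gamma(\mathrm{acc},y)=y$, and $\gamma=1/2$ everywhere else.
This $\gamma$ satisfies the stated identity.

The response tree records exactly the word $w$ and the final bits $y_0,y_1$ for the two actions.
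These bits are fair, and independent of each other and of $w$.
On a history that shows $w$ and a final bit $y$, we have $P=\frac12+\alpha(w)(y-\frac12)$.
On all other histories $P=\frac12$.

Suppose that \eqref{eq:pure} holds for some $m\geq|w|+2$. Then
\[
\alpha(w)=\E[f\mid w,\,y_0=1]-\E[f\mid w,\,y_1=0]=\tfrac12\big(f(w,1,1)-f(w,0,0)\big)\leq\tfrac12 .
\]
Conversely, suppose that $\alpha\leq1/2$ everywhere.
Put $f=\frac12+\alpha(w)(y_0+y_1-1)$ when $|w|+2\leq m$, and $f=\frac12$ otherwise.
This is a function of $X^m$ with values in $[0,1]$, and it satisfies \eqref{eq:pure}.
So $P$ is pure for every $m$ exactly when $\alpha(w)\leq1/2$ for all $w$.
\end{proof}

\end{document}
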